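# The Sample Complexity of Non-degenerate Stationary Points in Deep Sigmoid Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many samples are needed before a non-degenerate stationary point of the population risk of a deep sigmoid network appears in the empirical risk. The networks have $l$ layers of bounded width, Gaussian inputs, and weight matrices of Frobenius norm at most $r$. For $r<4$, the population Hessian has an exponentially small eigenvalue everywhere. For every $r>4$, we construct arbitrarily deep networks with a minimum whose Hessian is bounded below independently of the depth.

For $r>4$, a stationary point whose Hessian eigenvalues have modulus at least $\zeta$ has an empirical counterpart once $n\ge \mathrm{poly}(l)\,(r/4)^{8l}/\zeta^4$. Our main result is a matching lower bound: neither the exponential rate in $l$ nor the power of $\zeta$ can be improved. The lower bound holds for local minima and covers constant $\zeta$. It also applies to every statistical test for the presence of such a minimum.

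## 1 Introduction

A neural network is trained on its empirical risk and judged by its population risk. It is therefore useful to know when the two functions have the same local structure. Let $F(w,x)$ be the output of an $l$-layer network with weights $w$, and let $f(w,x,y)=\frac12(F(w,x)-y)^2$. Given $n$ independent samples, the two risks are

$$J(w)=\mathbb E f(w,x,y),\qquad \hat J_n(w)=\frac1n\sum_{i=1}^n f(w,x_{(i)},y_{(i)}).$$

Zhou and Feng [1] study sigmoid networks with Gaussian inputs, $d$ weights, and layers of norm at most $r$. Their Theorem 6 states that each $\zeta$-non-degenerate stationary point of $J$ has a nearby counterpart in $\hat J_n$ once $n$ is of order $d\log(l)/\zeta^2$. This raises two questions. Can a very deep network have such points with $\zeta$ of constant size? If so, how many samples does the correspondence require?

We answer both. The first answer changes at $r=4$. Above that value, the worst-case sample size is

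$$\frac{(r/4)^{8l}}{\zeta^4},$$

up to an arbitrarily small change in the exponent $8$. Thus the sample size in [1] has to be increased, exponentially in the depth and by a factor $\zeta^{-2}$. Its distance bound, on the other hand, can be reduced from order $(r/4)^{2l}/(\zeta\sqrt n)$ to order $(r/4)^{l}/(\zeta\sqrt n)$, and this exponential rate is optimal.

## 2 Related Work

Three lines of work are relevant. The first compares empirical and population landscapes. Mei, Bai and Montanari [2] match the stationary points of strongly Morse risks. Their Theorem 2(b) contains a sufficient sample size proportional to $\zeta^{-4}$, in terms of abstract smoothness constants. Kuchibhotla [3] gives local deterministic inequalities for smooth M-estimators. Our upper bound follows this standard approach, with the constants evaluated for deep networks. Foster et al. [4] obtain dimension-free convergence of gradients, and Li et al. [5] treat degenerate risks. Wang et al. [6] show that landscapes need not transfer for nonsmooth losses. We know of no earlier matching lower bound for non-degenerate stationary points of deep smooth networks.

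The second line concerns identifiability. Fukumizu [7] characterizes the shallow sigmoid networks with nonsingular Fisher information. Fefferman [8] and Vlačić and Bölcskei [9] identify deep tanh networks by analytic continuation, a method that we also use. Closest to our existence theorem, Grohs and Trödler [10] prove that the parameter derivatives of every regular deep tanh network are linearly independent. That theorem is qualitative. We need a smallest eigenvalue that stays bounded below as the depth grows, with the width and layer norms fixed.

The third line treats depth as time in a dynamical system. The value $4$ is the classical threshold for vanishing gradients of sigmoid networks; see Pascanu et al. [11]. Iterated folds appear in Telgarsky's depth separations [12]. Our comparison of two inverse branches is in the spirit of non-integrability conditions in hyperbolic dynamics [13].

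## 3 Preliminaries

We use the model of [1] with scalar output. Let $\sigma(u)=1/(1+e^{-u})$ act entrywise, and set

$$v^{(0)}=x,\qquad u^{(j)}=W^{(j)}v^{(j-1)},\qquad v^{(j)}=\sigma(u^{(j)}),\qquad F(w,x)=v^{(l)}.$$

There are no biases, and every matrix entry is a parameter. All layer dimensions are at most $m$. We write

$$\Omega=\{w:\|W^{(j)}\|_F\le r\text{ for all }j\},\qquad \lambda=r/4,\qquad \Lambda=\lambda^{l-1}.$$

**Assumption 1.** The input has law $\mathcal N(0,\tau^2I)$, and the target $y$ lies in $[0,1]$.

**Definition 1.** A stationary point is *$\zeta$-non-degenerate* if all eigenvalues of its Hessian have modulus at least $\zeta$. Its *index* is the number of negative eigenvalues.

We leave aside deep linear networks, where rescaling adjacent layers makes every nonzero stationary point degenerate.

## 4 Results for Deep Sigmoid Networks

We first decide when well-conditioned stationary points exist. We then bound their sample complexity from above and below. Assumption 1 holds throughout.

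### 4.1 Existence of Non-degenerate Stationary Points

**Theorem 1.**

1. *If $r<4$, then at every $w\in\Omega$ the matrix $\nabla^2J(w)$ has an eigenvalue of modulus at most $Cl\Lambda$, where $C=C(r,\tau,m)$.*
2. *If $r>4$, there are $m$, $K$ and $\zeta_0>0$, depending only on $r$ and $\tau$, with the following property. For every sufficiently large $l\equiv4\pmod K$, there are a network of depth $l$ and width at most $m$, and a point $w^*$ in the interior of $\Omega$, such that*
$$\mathbb E\big[\nabla_wF(w^*,x)\nabla_wF(w^*,x)^T\big]\succeq\zeta_0I .$$

For the target $y=F(w^*,x)$, the matrix in part 2 is the Hessian at a global minimum. So the non-degeneracy hypothesis, with fixed $\zeta$ and large depth, is empty below $r=4$ and can be met above it. Part 1 is the usual vanishing gradient effect. Part 2 must exclude every near cancellation among a growing number of weights.

### 4.2 Convergence of Stationary Points

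**Theorem 2.** *Let $r>4$ and $\varepsilon\in(0,1)$, and let $w^*\in\Omega$ be a $\zeta$-non-degenerate stationary point of $J$. There is $C=C(r,\tau,m)$ such that, if*
$$n\ge \frac{Cl^5\Lambda^8}{\varepsilon\zeta^4},$$
*then with probability at least $1-\varepsilon$ the risk $\hat J_n$ has a $\zeta/2$-non-degenerate stationary point $w_n$ of the same index, with*
$$\|w_n-w^*\|\le \frac{C\sqrt l\,\Lambda}{\zeta\sqrt{\varepsilon n}}.$$

### 4.3 Lower Bounds

Our main theorem shows that both powers of $\Lambda$ and both powers of $\zeta$ in Theorem 2 are necessary.

**Theorem 3.** *Let $r>4$, $\tau>0$ and $0<\eta<1/2$. There are $m$, $K$, $l_0$ and $\zeta_0>0$ such that the following holds for all $l\ge l_0$ with $l\equiv4\pmod K$ and all $\zeta\in(0,\zeta_0]$. There are a network with two inputs, depth $l$ and width at most $m$, a point $w^*$ in the interior of $\Omega$, and a function $\bar y:\mathbb R^2\to[3/8,7/8]$ such that, whenever $\mathbb E[y\mid x]=\bar y(x)$:*

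1. *The point $w^*$ is a local minimum of $J$, and the smallest eigenvalue of $\nabla^2J(w^*)$ is $\zeta$.*
2. *For each $n$ with*
$$\Lambda^\eta\le n\le \Lambda^{8-\eta}/\zeta^4,$$
*with probability at least $2/5$ the risk $\hat J_n$ has no stationary point within distance $\Lambda^{-2-\eta}$ of $w^*$.*
3. *As $n\to\infty$, the empirical counterpart $w_n$ satisfies $\sqrt n\,e\cdot(w_n-w^*)\Rightarrow\mathcal N(0,\Sigma)$ for some unit vector $e$, with $\Sigma\ge\Lambda^{2-\eta}/\zeta^2$.*

The theorem covers deterministic targets $y=\bar y(x)$ as well as binary targets. At the upper end of the range in part 2, the statistical error $\Lambda/(\zeta\sqrt n)$ equals $\zeta\Lambda^{-3+\eta/2}$. The ball without stationary points is exponentially larger than this, and its radius does not depend on $\zeta$.

The same obstruction applies to any procedure that uses the data.

**Corollary 1.** *In the setting of Theorem 3, there are two distributions with targets in $\{0,1\}$ such that:*

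- *under the first, $w^*$ is a $\zeta$-non-degenerate local minimum of $J$;*
- *under the second, $J$ has no stationary point within distance $\Lambda^{-2-\eta}$ of $w^*$;*
- *the laws of $n\le\Lambda^{8-\eta}/\zeta^4$ samples have total variation distance at most $1/10$.*

**Remark 1.** For bounded width and fixed confidence, Theorem 6 of [1] asserts a distance $O(l^2\Lambda^2\zeta^{-1}\sqrt{\log(nl)/n})$. Take $\zeta=\Lambda^{-2\eta}$ and the largest $n$ in Theorem 3. This distance is then $\mathrm{poly}(l)\Lambda^{-2-3\eta/2}$, which lies inside the empty ball. Hence no sample size polynomial in $d$, $l$ and $1/\zeta$ gives that conclusion for all input-dependent targets. For fixed $l$, letting $\zeta\to0$ rules out the power $\zeta^{-2}$ as well.

The proof in [1] takes the gradient norm to be constant on the boundary of a region where the gradient is small and the Hessian is non-degenerate. Part of that boundary can instead come from the Hessian condition. The strongly Morse assumption of [2] excludes this case.

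**Remark 2.** The values of the risk converge much sooner. Lemma 1 below, a net and Hoeffding's inequality give $\sup_\Omega|\hat J_n-J|=O\big(\sqrt{d(l+\log n)/n}\big)$ with high probability. At bounded width, $O(l^2)$ samples therefore give any fixed accuracy.

## 5 Proof Roadmap

Our network repeats a block with one input and one output. The block folds an interval, and it has a *fast* fixed point and a *neutral* fixed point. At the fast point it expands by almost $r/4$ per layer.

For Theorem 1, we compare pairs of inputs that are merged by the $j$-th block. Perturbations of later weights affect both inputs equally, so their difference measures earlier weights only. As $j$ varies, these differences form a convolution of the weight perturbation. We show that this convolution is invertible in an exponentially weighted norm. The neutral point holds enough input probability until the last layers for all the differences to be visible in $L^2$.

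For Theorem 3, three initial layers concentrate the first input near the fast point. The second input has weight zero at $w^*$. By letting the target depend on this unused input, we prescribe the second and third derivatives of $J$ in one very sensitive direction. Along that direction, up to factors $\Lambda^{\pm\eta}$,

$$\hat J_n'(t)\approx \frac{\Lambda}{\sqrt n}\,\mathcal N(0,1)+\zeta t+\Lambda^3t^2 .$$

With constant probability this quadratic has no zero when $n\ll\Lambda^8/\zeta^4$. The estimate behind Theorem 1 controls all remaining directions.

## 6 Conclusion

Deep sigmoid networks can have uniformly non-degenerate minima for every $r>4$. In the worst case, these minima need about $(r/4)^{8l}/\zeta^4$ samples to appear in the empirical risk. Our examples have a width that depends on $\eta$, and the targets in Theorem 3 are not fitted exactly at $w^*$. The boundary case $r=4$ and the sharp threshold for well-specified targets remain open.

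---

## A Structure of the Appendix

Section B fixes notation and states three general tools. Section C.1 builds the network and states the technical lemmas, which are proved in Section C.2. Section C.3 proves the main results, and Section C.4 proves the remaining lemmas.

## B Notations and Preliminary Tools

### B.1 Notations

We assume $r>4$, except in the proof of Theorem 1(1). For a weight perturbation $\Delta=(\Delta_1,\dots,\Delta_l)$, put

$$\|\Delta\|_*^2=\sum_j\lambda^{2(l-j)}\|\Delta_j\|_F^2,\qquad\text{so that}\qquad\|\Delta\|\le\|\Delta\|_*\le\Lambda\|\Delta\|.$$

The same symbol denotes the induced norm of multilinear forms. A dot denotes differentiation along a weight perturbation. We write $\operatorname{logit}=\sigma^{-1}$, $\psi(z)=z(1-z)\operatorname{logit}z$, and $\operatorname{sgn}0=1$.

We use *bounded distortion* in its elementary form. If the distances between two orbits have a bounded sum, and the logarithms of the derivatives of the maps are uniformly Lipschitz, then the derivatives along the two orbits are comparable.

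### B.2 Technical Lemmas

**Lemma 1.** *Suppose all layers have norm at most $r+1/l$. For $1\le k\le4$, with $C=C(r,m)$,*
$$\|D_w^kF\|_*+\|D_w^kf\|_*\le C\,l^{k/2}(1+\|x\|)^k,\qquad \|D_x^kF\|\le C\Lambda^k .$$

**Lemma 2.** *Let $\nu\in(0,\infty)^k$ have rationally independent entries. Let $G_0,G_1$ be analytic near $\mathbf 1=(1,\dots,1)$. If $G_0(\sigma(\nu x))+xG_1(\sigma(\nu x))=0$ for all large $x$, then $G_0=G_1=0$ near $\mathbf 1$.*

**Lemma 3.** *Let $0<\theta,\gamma\le1\le L$ and $\varrho=\theta\gamma/(100L^2)$. Let $J$ and $\tilde J$ be $C^4$ functions of $(t,\xi)\in\mathbb R\times\mathbb R^{d-1}$, with $\|D^4\tilde J\|\le L$ on the ball of radius $\varrho$ about $0$. Suppose that, at $0$,*
$$\nabla J=0,\qquad \nabla^2J=\operatorname{diag}(z,H),\qquad H\succeq\gamma I,\qquad \|D^3J\|\le L,\qquad \partial_t^3J\ge\theta,$$
$$\|D^k(\tilde J-J)\|\le\epsilon\quad(k=1,2,3),\qquad \partial_t\tilde J\ge\theta\epsilon .$$
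*If $\epsilon\ge2z^2/\theta^2>0$, then $\tilde J$ has no stationary point in that ball.*

## C Proofs for Deep Sigmoid Networks

### C.1 Technical Lemmas

Fix a small $\delta>0$ and an odd integer $M\ge1/\delta$. We choose, in this order, the initial layers, a block of length $K$, a scale $t$, an output weight $\omega$, and a large number $B$ of blocks. Constants $c,C$ may depend on the choices already made, but never on $B$ or $\zeta$. The constant implicit in an exponent $O(\delta)$ is absolute.

**The initial layers.** These will concentrate the input near one point.

**Lemma 4.** *There are $a\in(0,1]^2$ and $h(v)=\sum_{i=1}^m\beta_i\sigma(b_i\cdot v)$, with $\sum_i\|b_i\|^2\le1$, such that $\bar h(x)=h(\sigma(ax))$ has the following properties.*

1. *The function $\bar h-1$ vanishes to order exactly $M$ at $0$, and $\partial_2h(\frac12,\frac12)\ne0$.*
2. *The function $\bar h-1$ has a simple zero $x^\circ$, tends to $0$ at $+\infty$, and has finitely many critical points.*
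3. *For $x_1\sim\mathcal N(0,\tau^2)$, the density of $\bar h(x_1)$ is at most $C|z-1|^{1/M-1}$ plus a function in $L^{3/2}$.*
4. *Let $Y$ be the derivative of $\bar h$ along $(\dot a,\dot b,\dot\beta)$, where $\dot\beta\perp\beta$. If $Y=\varphi\circ\bar h$ for all large $x$, with $\varphi$ analytic near $1$, then $(\dot a,\dot b,\dot\beta)=0$.*

**The block.** A *block* is a $K$-layer map $T=\sigma\circ U$ of the form

$$U(z)=o\cdot V(z),\qquad V(z)=\sigma(W_{K-1}\cdots\sigma(W_2\,\sigma(\nu z))\cdots),$$

with $\nu,o\in\mathbb R^2$ and $W_j\in\mathbb R^{2\times2}$. Write $T[t]=\sigma\circ(tU)$. Let $\mathcal E$ be the space of vectors $\alpha=(\dot\nu,\dot W,\dot o,\varsigma)$ with $\dot o\perp o$ and $\varsigma\in\mathbb R$. Define

$$X_\alpha=\dot T+\varsigma\,\psi\,T' .$$

The last term is the effect of rescaling the incoming weights of the neuron that feeds the block.

**Lemma 5.** *Put $\mu=\lambda^{(1-\delta)K}$. For all large $K$, there are a block with $U>0$ on $[0,1]$ and all layer norms below $r$, a compact interval $I\subset(\frac12,1)$, and points $p<q$ in its interior, with the following properties.*

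1. *For $\gamma\in\operatorname{logit}(I)$, we have $\gamma\|\beta\|<4$, and $\sigma(\gamma\bar h)$ maps a fixed neighbourhood of $x^\circ$ diffeomorphically onto a neighbourhood of $I$.*
2. *For $t$ near $1$, the map $T[t]$ has exactly one critical point in $[0,1]$. Its decreasing inverse branch $R[t]$ maps $I$ into the interior of $I_-=[\min I,q)$, with $|R[t]'|\le1/\mu$. The map $R=R[1]$ fixes $p$.*
3. *For $t$ near $1$, the increasing inverse branch $S[t]$ is defined on a neighbourhood of $[\min I,q]$. The map $S=S[1]$ satisfies $S(z)>z$ on $I_-$. The function $N=\operatorname{logit}/U$ has a strict local minimum at $q$, with value $1$. In particular $S(q)=q$ and $S'(q)=1$.*
4. *If $X_\alpha\circ R=X_\alpha\circ S$ on $I_-$, then $\alpha=0$.*

Fix such a block with $\lambda^{\delta K}\ge40$.

**The chain of blocks.** For $t$ slightly above $1$, the equation $N=t$ has two solutions $q_-<q<q_+$ near $q$. They are fixed points of $T[t]$. Differentiating $\operatorname{logit}T[t](z)-\operatorname{logit}z=(t-N(z))U(z)$ gives their multipliers:

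$$\mu_\pm=1-q_\pm(1-q_\pm)U(q_\pm)N'(q_\pm).$$

Thus $\mu_+<1<\mu_-$. The zero of $N-1$ at $q$ has finite even order. Hence, as $t\downarrow1$, both multipliers tend to $1$, and so does $\vartheta=\log\mu_-/\log(1/\mu_+)$.

Choose $t'$ with $T[t'](q_+)=q_-$; then $t'\to1$ too. Write $B=B_1+1+B_2$ with $B_1=\vartheta B_2+O(1)$. For $1\le j\le B$, let $T_j=T[t]$, except that $T_{B_1+1}=T[t']$. Let $R_j$, $S_j$ and $X^j_\alpha$ be the corresponding branches and perturbations, and put

$$T_{i,j}=T_j\circ\cdots\circ T_{i+1},\qquad S_{i,j}=S_{i+1}\circ\cdots\circ S_j .$$

The chain first gathers probability at $q_+$, then moves it to $q_-$, and then slowly releases it.

**Lemma 6.** *For $t>1$ close to $1$ and $0\le i\le j\le B$, the following bounds hold on $I_t=[\min I,\,2q_--q]$:*
$$S_{i,j}'\ge c\,2^{-(j-i)},\qquad S_{0,j}'\ge c_t\,2^{-(B-j)} .$$
*Here $c>0$ is independent of $t$, and $0<c_t\le1$.*

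**The network.** Define the fast orbit by $p_{B-1}=p$ and $p_{j-1}=R_j(p_j)$. By contraction, $\max_j|p_j-p|\to0$ as $t\downarrow1$, uniformly in $B$. Set

$$g(u)=\sigma\big(\operatorname{logit}(p_0)\,h(\sigma(u))\big),\qquad \Phi=\sigma(\omega T_{0,B-1}),\qquad \Psi=\Phi\circ g,$$

where $0<\omega\le1$. The network is

$$F=\Psi(ax_1+sx_2),$$

and $w^*$ is its weight vector at $s=0\in\mathbb R^2$. Its depth is $l=(B-1)K+4$. Its layer norms are below $r$ by a fixed margin. We write $\xi$ for a perturbation of the weights other than $s$.

**Lemma 7.** *There is a fixed $t>1$, independent of $\omega$ and as close to $1$ as desired, such that for all large $B$ and all $\xi$,*
$$\|\xi\|\le C\|D_wF(w^*)\xi\|_{L^2},\qquad \|\xi\|_*\le\Lambda^{1/2+O(\delta)}\|D_wF(w^*)\xi\|_{L^2}.$$

The last lemma treats the two weights in $s$. From now on, derivatives of $\Psi$ and $g$ are evaluated at $ax_1$. Let $G=\tau^2\,\mathbb E[\nabla\Psi\nabla\Psi^T]$.

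**Lemma 8.** *Given $\rho_0>0$, one can fix $\omega$ so that the following holds for all large $B$. We have $G\succeq I$. For each $\zeta\in(0,1]$ there is a function $\rho_2(x_1)$, with $|\rho_2|\le\rho_0$, such that*
$$H_s=G-\mathbb E[\rho_2\nabla^2\Psi]$$
*has one eigenvalue equal to $\zeta$ and the other at least $\Lambda^{1-O(\delta)}$. A unit eigenvector $e$ for $\zeta$ satisfies*
$$\mathbb E|\partial_e^k\Psi|\ge\Lambda^{k-O(\delta)},\qquad k=1,3.$$

### C.2 Proofs of Technical Lemmas

We need one auxiliary statement. Call $z,z'\in(0,1)$ a *pair* for a block if $U(z)=U(z')$, $V(z)\ne V(z')$ and $U'(z)U'(z')\ne0$. Let $\iota$ be the local diffeomorphism with $\iota(z)=z'$ and $U\circ\iota=U$. Call the pair *rigid* if $X_\alpha=X_\alpha\circ\iota$ near $z$ implies $\alpha=0$. Multiplying $o$ by a nonzero scalar preserves rigidity.

**Lemma 9.** *Every block with a pair is a limit of blocks with rigid pairs converging to that pair.*

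Its proof is in Section C.4.

#### C.2.1 Proof of Lemma 4

**Step 1. Construct $h$.** Take $a=(1/k,1)$ with $k>M$ irrational. The curve $\sigma(ax)$ is the graph of

$$v_2=\phi(v_1)=\frac{v_1^k}{v_1^k+(1-v_1)^k},\qquad\phi\in C^M[0,1].$$

Put $Q(v)=1+v(v^2-1)(9v^2-1)(4v^2-1)^M$. All roots of $Q-1$ are real. By Rolle's theorem, the critical points of $Q$ other than $\pm\frac12$ are simple, and none equals $0$ or $1$.

Let $\mathcal P$ be spanned by $1$ and the monomials in $(v_1,v_2)$ of odd degree at most $D$. For large $D$ it contains $Q(v_1)$, and it realizes arbitrary derivatives up to order $M$ at $(\frac12,\frac12)$ and $(1,1)$. To see this, interpolate also at the negatives of these points and take the odd part.

Choose $\binom{D+2}2$ points $\bar b_i\in(0,1)^2$ with algebraically independent coordinates. Their matrix of monomials of degree at most $D$ is invertible. Also $\sigma(0)$ and all odd derivatives of $\sigma$ at $0$ are nonzero. Taylor expansion therefore gives linear maps from $\mathcal P$ into $\operatorname{span}\{\sigma(\epsilon\bar b_i\cdot v)\}$ that tend to the identity in $C^M([0,1]^2)$ as $\epsilon\to0$.

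Consequently, for small $\epsilon,\epsilon'>0$, this span contains an $h$ that is arbitrarily $C^M$-close to $Q(v_1)$ and agrees to order $M$ with

$$Q(v_1)+\epsilon'(v_2-\phi(v_1))$$

at the two points. Put $b_i=\epsilon\bar b_i$ and discard units with $\beta_i=0$.

The function $h(v,\phi(v))$ is $C^M$-close to $Q$. It equals $1$ at $v=1$, has a critical point of multiplicity $M-1$ at $\frac12$, and has only simple other critical points. It crosses $1$ transversally near $\frac13$. This proves parts 1 and 2. The density of $\sigma(a_1x_1)$ is bounded, and simple critical points create inverse square-root singularities. This proves part 3. At least two units remain, since $\bar h$ is not monotone.

**Step 2. Prove part 4.** With $v=\sigma(ax)$,

$$Y=x\sum_{i=1}^2\dot a_iv_i(1-v_i)\partial_ih(v)+\dot h(v).$$

Both partial derivatives of $h$ are nonzero at $\mathbf 1$. Lemma 2 gives $\dot a=0$ and $\dot h=\varphi\circ h$ near $\mathbf 1$. Hence $\det(\nabla\dot h,\nabla h)=0$ on $\mathbb R^2$. With $\sigma_i=\sigma(b_i\cdot v)$ and $\sigma_i'=\sigma_i(1-\sigma_i)$, this reads

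$$\sum_{i,j}\beta_j\sigma_i'\sigma_j'\Big[\big(\dot\beta_i+\beta_i(1-2\sigma_i)\,\dot b_i\cdot v\big)\det(b_i,b_j)+\beta_i\det(\dot b_i,b_j)\Big]=0 .$$

Restrict $v$ to the $n$-th coordinate axis, $n=1,2$. By Lemma 2, the coefficient of $v_n$ and the remaining term both vanish as polynomials in independent variables $\sigma_i$. Set all but two of these variables equal to $1$. Since $\det(b_i,b_j)\ne0$, the first identity gives

$$(1-2\sigma_i)\dot b_{in}=(1-2\sigma_j)\dot b_{jn},$$

so $\dot b=0$. The second then gives $\dot\beta_i\beta_j=\dot\beta_j\beta_i$. As $\dot\beta\perp\beta$, we get $\dot\beta=0$. ∎

#### C.2.2 Proof of Lemma 5

**Step 1. An explicit block.** Let $\lambda_1=\lambda^{1-\delta/2}$. Let $u_\infty>0$ solve $u=\lambda_1\tanh u$, and put $H_\infty=\tanh u_\infty$. The function

$$\Gamma(u)=\sigma(u-1)+\sigma(-u-1)$$

is positive and even, with $\Gamma'(u)>0$ for $u>0$ and $\Gamma''(0)>0$. Choose a small $o_*>0$ and put $\bar p=\sigma(o_*\Gamma(H_\infty/2))$. Choose a short interval $I$ centred at $\bar p$, inside the interior of $\sigma(o_*\Gamma([H_\infty/4,3H_\infty/4]))$. These choices can be made so that part 1 holds, and they do not depend on $K$.

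Encode a number $u$ by $v=(\sigma(2u),\sigma(-2u))$. Then $v_1-v_2=\tanh u$ and $v_1+v_2=1$. So $k_1\tanh u+k_0$ is computed by a row of squared norm $2(k_0^2+k_1^2)$. Let the first $K-2$ layers encode

$$u_1=z,\qquad u_2=\tfrac12(\tanh z-\tanh\bar p),\qquad u_{i+1}=\lambda_1\tanh u_i\quad(i\ge2).$$

Put $H(z)=\tanh u_{K-2}$, and let the last two layers produce $U=o_*\Gamma(H-H_\infty/2)$. All layer norms are at most $4\lambda_1<r$.

**Step 2. Its dynamics.** We have $H'>0$, and $H(z)\to H_\infty\operatorname{sgn}(z-\bar p)$ for $z\ne\bar p$ as $K\to\infty$. Thus $T$ has a single critical point $z_c$, which is a non-degenerate minimum, and $z_c\to\bar p$.

The interval $\{|H|\le H_\infty/4\}$ shrinks to $\bar p$, and $T$ maps it decreasingly onto a fixed neighbourhood of $I$. On it, the numbers $|u_i|$ for $i\geq2$ decay geometrically backwards from $i=K-2$. Hence $\prod_i\operatorname{sech}^2u_i\ge c$ and $|T'|\ge c\lambda_1^K$, with $c$ independent of $K$. For large $K$ this exceeds $2\mu$.

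Now consider $N$ on $[z_c,\max I]$. We have $N(z_c)\to\Gamma(H_\infty/2)/\Gamma(0)>1$. For $z>\bar p$ we have $N(z)\to\operatorname{logit}z/\operatorname{logit}\bar p$, locally uniformly. Throughout the interval, $U\le o_*\Gamma(H_\infty/2)+o(1)$, so $N\ge1-o(1)$. Therefore $\min N\to1$, and all minimizers are interior and tend to $\bar p$.

**Step 3. Perturb and rescale.** Fix a large $K$. Take a pair whose common $T$-value is the midpoint of $[\min I,\bar p]$. By Lemma 9, perturb the block to make this pair rigid. A small enough perturbation preserves the shape and the estimates in Step 2.

Multiply $o$ by $\min N$, and let $q$ be the leftmost minimizer. Then $T(z)<z$ on $[z_c,q)$. The minimum is strict because $N$ is analytic and nonconstant. This gives parts 2 and 3. The common value of the rigid pair remains inside $I_-$, which gives part 4. ∎

#### C.2.3 Proof of Lemma 6

The map $S[t]$ sends each of $[\min I,q_-]$ and $[\min I,q_+]$ into itself, and $S[t']$ sends the first into the second. So all the compositions are defined.

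Choose a fixed neighbourhood of $q$ on which $S_j'\ge1/2$ for all $t$ near $1$. To its left, each $S_j$ moves points to the right by at least a fixed amount. By monotonicity, an orbit therefore spends a bounded number of steps outside it. This proves the first bound.

For the second bound, constants may depend on $t$. By bounded distortion, uniformly for $z\in I_t$,

$$q_--S[t]^k(z)\asymp(S[t]^k)'(z)\asymp\mu_-^{-k}.$$

If $j\le B_1$, this gives $S_{0,j}'\ge c\mu_-^{-B_1}\ge c\mu_-^{-\vartheta(B-j)}$.

Now let $j=B_1+1+k$. After $k$ steps of $S[t]$ and one step of $S[t']$, both the distance from $q_+$ and the derivative are of order $\mu_-^{-k}$. The orbit under $S[t]$ then needs $\vartheta k+O(1)$ steps to leave a small neighbourhood of $q_+$. During these steps the derivative grows by a factor of order $\mu_-^k$. Afterwards the orbit converges to $q_-$. The number of steps remaining is $B_1-\vartheta k+O(1)=\vartheta(B-j)+O(1)$.

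So again $S_{0,j}'\ge c\mu_-^{-\vartheta(B-j)}$. Finally, $\mu_-^\vartheta\le2$ for $t$ near $1$. ∎

#### C.2.4 Proof of Lemma 7

**Step 1. Reduce to the chain.** Put $z_0=g(ax_1)$ and $z_j=T_j(z_{j-1})$. Split the perturbation of the weights entering $z_j$ into $\varsigma$ times those weights and an orthogonal part. The first part changes $z_j$ by $\varsigma\psi(z_j)$, and we assign it to block $j+1$.

This turns $\xi$ into a perturbation $\alpha_0$ of the initial layers, of the kind in Lemma 4(4), and vectors $\alpha_1,\dots,\alpha_B\in\mathcal E$. Block $B$ is not part of the network. For it we take $\dot\nu=(\dot\omega/\omega)\nu$, $\dot W=0$ and $\dot o=0$. Let $\dot z_0$ be the derivative of $z_0$ along $\alpha_0$, and define

$$\dot z_j=T_j'(z_{j-1})\dot z_{j-1}+X^j_{\alpha_j}(z_{j-1}).\tag{1}$$

The choice of $\alpha_B$ gives

$$\dot z_B=\frac{T_B'(z_{B-1})}{\omega\sigma'(\omega z_{B-1})}\,D_wF(w^*)\xi .$$

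We will find $\kappa\in(\sqrt\mu/3,\sqrt\mu/2)$, $t$ and $C$ such that, for all large $B$ and arbitrary $\alpha_0,\dots,\alpha_B$,

$$\max_{0\le j\le B}\kappa^{B-j}\|\alpha_j\|\le C\|\dot z_B\|_{L^2}.\tag{2}$$

Summing geometric series then proves the lemma, since $\kappa>2$ and $(\lambda^K/\kappa)^B\le\Lambda^{1/2+O(\delta)}$.

**Step 2. Choose $\kappa$.** Let $\mathcal C\subset I_-$ consist of the images of $p$ under finite compositions of $R$ and $S$. The points $R^nS(p)\ne p$ approach $p$ from both sides. In particular, $\mathcal C$ has no isolated points. For a sequence $(\bar\alpha_k)_{k\in\mathbb Z}$ in $\mathcal E$, set

$$u_k(z)=\sum_{i\ge0}\frac{X_{\bar\alpha_{k-i}}(S^{i+1}z)}{(S^i)'(z)},\qquad \tilde u_k(z)=X_{\bar\alpha_k}(Rz)+\frac{u_{k-1}(Rz)}{R'(z)}.\tag{3}$$

By Lemma 5(4) and the identity theorem, the functionals $\alpha\mapsto X_\alpha(Sz)-X_\alpha(Rz)$, $z\in\mathcal C$, span the dual of $\mathcal E$. Choose points that give a basis. The vector of values of $u_k-\tilde u_k$ at these points has the form

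$$\sum_{i\ge0}\mathbf M_i\,\bar\alpha_{k-i},$$

where $\mathbf M_0$ is invertible. Also $\|\mathbf M_i\|\le C2^i$, because $S^iz\to q$ and $S'(q)=1$.

The matrix function $\mathbf M(\mathsf z)=\sum_i\mathbf M_i\mathsf z^i$ is holomorphic for $|\mathsf z|<1/2$, and its determinant is nonzero at $0$. Choose $\kappa$ so that the determinant has no zero on $|\mathsf z|=1/\kappa$. Then $\mathbf M(\mathsf z/\kappa)^{-1}$ has an absolutely summable Laurent series on the unit circle. So convolution with $(\kappa^{-i}\mathbf M_i)$ is injective on bounded sequences. We have proved:

$$\text{if }\|\bar\alpha_k\|\le\kappa^k\text{ and }u_k=\tilde u_k\text{ on }\mathcal C\text{ for all }k\in\mathbb Z,\text{ then }\bar\alpha=0.\tag{4}$$

**Step 3. Take a limit of counterexamples.** Suppose (2) fails for all $t$ near $1$. Then there is a sequence of examples with $t\downarrow1$, $B\to\infty$, and a maximizing index $j^*$, such that after normalization

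$$\|\alpha_{j^*}\|=1,\qquad\|\alpha_{j^*+k}\|\le\kappa^k,\qquad \|\dot z_B\|_{L^2}^2/c_t=o\big(\kappa^{2(B-j^*)}\big).\tag{5}$$

Pass to a subsequence along which $j^*\to k_-$ and $B-j^*\to k_+$, where these limits may be infinite, and each $\alpha_{j^*+k}$ converges. For $-k_-<k\le k_+$, call the limit $\bar\alpha_k$. Put $\bar\alpha_k=0$ for all other $k$.

Let $A$ be the inverse of $x_1\mapsto z_0$ near $x^\circ$, and let $A_\infty$ be its inverse near $+\infty$. In the limit, $A_\infty$ is defined on an open interval $I_\infty\subset I_-$ with endpoint $p$. We compare two inputs that both have $z_j=z$:

- $D_j(z)$ is the value of $\dot z_j$ at the input $A(S_{0,j}z)$;
- $\tilde D_j(z)$ is its value at $A(S_{0,j-1}R_jz)$ if $j\ge1$, and at $A_\infty(z)$ if $j=0$.

By (1), the values of $\dot z_B$ at these inputs differ by $T_{j,B}'(z)(D_j-\tilde D_j)(z)$. The Gaussian density is bounded below on compact sets. A change of variables and the second bound in Lemma 6 therefore give

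$$\int_{I'}(T_{j,B}')^2(D_j-\tilde D_j)^2\le\frac{C2^{B-j}}{c_t}\|\dot z_B\|^2_{L^2},\qquad \int_{I'}D_B^2\le\frac C{c_t}\|\dot z_B\|^2_{L^2}.\tag{6}$$

Here $I'$ is any fixed compact interval in $I_-$, or in $I_\infty$ when $j=0$, and $C$ does not depend on $t$.

Expand (1) backwards. By the first bound in Lemma 6, the $i$-th term of $D_{j^*+k}$ is at most $C\kappa^k(2/\kappa)^i$. So $D_{j^*+k}$ and $\tilde D_{j^*+k}$ converge locally uniformly. For $k>-k_-$, their limits are the functions (3), plus a term from $\lim\alpha_0$ if $k_-$ is finite.

**Step 4. The two limits agree on $\mathcal C$.** Fix $k$ and let $j=j^*+k\in[0,B]$. If $k_+$ is finite, then $T_{j,B}'$ converges to a nonzero analytic function. By (5) and (6), the limit of $D_j-\tilde D_j$ vanishes identically.

If $k_+=\infty$, take $z=E_1\circ\cdots\circ E_n(p)\in\mathcal C$, with $E_i\in\{R,S\}$. When $j=0$, take $z$ in $I_\infty$ as well. Pull back a fixed small interval around $p$ by $R_{j+n+1}\circ\cdots\circ R_B$, and then by the branches of $T_{j+n},\dots,T_{j+1}$ that correspond to $E_n,\dots,E_1$.

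The resulting interval $Z$ shrinks to $z$ and has length at most $C\mu^{-(B-j)}$. Its image under $T_{j,B}$ has fixed length. Cauchy–Schwarz gives $\int_Z(T_{j,B}')^2\ge c\mu^{B-j}$. By (5) and (6),

$$\min_Z(D_j-\tilde D_j)^2=o\big((2\kappa^2/\mu)^{B-j^*}\big)\to0 .$$

So the two limits agree at $z$.

**Step 5. Treat the two ends.** If $k_-$ is finite, apply Step 4 with $j=0$. The limits of $D_0$ and $\tilde D_0$ are analytic and agree on $\mathcal C\cap I_\infty$, so they agree on $I_\infty$. The limit of $D_0$ is analytic near $p$. Lemma 4(4) now gives $\alpha_0\to0$.

Thus in all cases $k_->0$, $\|\bar\alpha_0\|=1$, and the limits are exactly (3). The equality $u_k=\tilde u_k$ on $\mathcal C$ holds for $-k_-<k\le k_+$ by Step 4. It is trivial for $k\le-k_-$. If $k_+$ is finite, the second bound in (6) gives $u_{k_+}\equiv0$, and hence $u_k=\tilde u_k=0$ for $k>k_+$. This contradicts (4) and proves (2). ∎

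#### C.2.5 Proof of Lemma 8

Put $P_j=|T_{0,j}'(p_0)|$ and $P=P_{B-1}$. Then $\Lambda^{1-O(\delta)}\le P\le\Lambda$. Lemma 1 gives $|\Phi^{(k)}|\le C\Lambda^k$ for $k\le3$. Subscripts $2$ and $a$ refer to the directions $(0,1)$ and $a$. In Steps 1–3, $c$ and $C$ are independent of $\omega$.

**Step 1. Bound the derivatives from below.** Let $\mathcal K$ be the component of $\{x_1:|z_0-p_0|\le2/P\}$ that contains $0$. By Lemma 4(1), on $\mathcal K$ we have

$$|g_2|\ge c,\qquad|g_a|\le CP^{-1+1/M},\qquad|g_{aa}|\le CP^{-1+2/M}.\tag{7}$$

Since $M$ is odd, inputs in $\mathcal K$ give $P(z_0-p_0)$ a density of at least $cP^{-1/M}$ on $[-2,2]$.

The function $\Theta(u)=\Phi(p_0+u/P)$ has oscillation at most $\omega/4$, while $|\Theta'(0)|\ge\omega/6$. Apply Taylor's formula with integral remainder to $\Theta(2)-\Theta(0)-2\Theta'(0)$ and to $\Theta(2)-\Theta(-2)-4\Theta'(0)$. This gives $\int_{-2}^2|\Theta^{(k)}|\ge c\omega$ for $k=2,3$. Bounded distortion near $0$ gives the same for $k=1$. Therefore

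$$\mathbb E\big[1_{\mathcal K}|\Phi^{(k)}(z_0)|\big]\ge c\,\omega P^{k-1/M},\qquad k=1,2,3.\tag{8}$$

Using $\int_{-2}^2\Theta'^2\ge c\omega^2$, we also get $G_{22}\ge c\omega^2P^{2-1/M}$.

**Step 2. Bound $G_{22}$ from above.** We have $G_{22}\le C\omega^2\,\mathbb E\,T_{0,B-1}'(z_0)^2$, and we use Lemma 4(3). On $[0,1]$, the map $T_{j,B-1}$ has total variation at most $2^{B-1-j}$ and derivative at most $\lambda^{K(B-1-j)}$ in modulus. By Hölder's inequality, the $L^{3/2}$ part of the density contributes at most $C(\Lambda^52^B)^{1/3}=o(P^{2-1/M})$.

For the other part, put $Z_j=R_1\circ\cdots\circ R_j(I)$ for $j\ge1$, and $Z_0=[0,1]$. Bounded distortion gives $|T_{0,j}'|\asymp P_j$ on $Z_j$, and $|z-p_0|\ge c/P_j$ outside $Z_{j+1}$. Changing variables by $T_{0,j}$ gives

$$\int_{Z_j\setminus Z_{j+1}}(T_{0,B-1}')^2\,|z-p_0|^{1/M-1}\,dz\le CP_j^{2-1/M}(2\lambda^K)^{B-1-j}.$$

The integral over $Z_{B-1}$ is at most $CP^{2-1/M}$. Since $P_j\le P\mu^{-(B-1-j)}$ and $\mu^{2-1/M}\ge4\lambda^K$, the sum over $j$ is geometric. Hence $G_{22}\le C\omega^2P^{2-1/M}$.

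**Step 3. Bound the other entries.** Put $\mathcal R=\mathbb E[1_{\mathcal K}\operatorname{sgn}(\Psi_{22})\nabla^2\Psi]$. By (7), (8) and the chain rule, for large $B$,

$$\mathcal R_{22}\ge c\,\omega P^{2-1/M},\qquad|\mathcal R_{2a}|\le\Lambda^{1+O(\delta)},\qquad|\mathcal R_{aa}|\le\Lambda^{O(\delta)}.$$

The inputs near $x^\circ$ with $z_0\in Z_{B-1}$ have probability at least $c/P$, and there $|\Psi_a|\ge c\omega P$. So $G_{aa}\ge c\omega^2P$.

The total variation of $x_1\mapsto\Psi(ax_1)$ is at most $C2^B$. So $|G_{2a}|\le C\Lambda2^B\le\Lambda^{1+O(\delta)}$. In particular $G_{2a}^2=o(G_{22}G_{aa})$, and $G\succeq I$ for large $B$.

**Step 4. Tune the smallest eigenvalue.** Fix $\omega$ so small that $G_{22}<\rho_0\mathcal R_{22}$ for all large $B$. By continuity, some $\bar\rho\in[0,\rho_0]$ makes the smallest eigenvalue of $H_s=G-\bar\rho\mathcal R$ equal to $\zeta$. Take $\rho_2=\bar\rho\,1_{\mathcal K}\operatorname{sgn}\Psi_{22}$. The other eigenvalue is at least $a^TH_sa/\|a\|^2\ge\Lambda^{1-O(\delta)}$.

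Write $e=k_1(0,1)+k_2a$, so that $|k_1|+|k_2|\ge1/2$. The equation $a^TH_se=\zeta\,a\cdot e$ gives

$$|k_2|\Lambda^{1-O(\delta)}\le|k_1|\Lambda^{1+O(\delta)}+2 .$$

Thus $|k_1|\ge\Lambda^{-O(\delta)}$, and (7) gives $|\partial_eg|\ge\Lambda^{-O(\delta)}$ on $\mathcal K$. Finally, $\partial_e^k\Psi=\Phi^{(k)}(z_0)(\partial_eg)^k+O(\Lambda^{k-1})$, so (8) completes the proof. ∎

### C.3 Proofs of Main Theorems

#### C.3.1 Proof of Theorem 1

For part 1, let $\mathsf G_j=\operatorname{diag}\sigma'(u^{(j)})$. Then

$$\nabla_{W^{(1)}}f=(F-y)\,\mathsf G_1W^{(2)T}\mathsf G_2\cdots W^{(l)T}\mathsf G_l\,x^T .$$

Since $\lambda<1$, a unit weight perturbation moves each $u^{(j)}$ at rate at most $C(1+\|x\|)$. Also $|\sigma'|,|\sigma''|\le1/4$. Differentiating the product gives $2l$ terms, each of norm at most $C(1+\|x\|)^2\Lambda$. So each first-layer row of $\nabla^2J$ has norm at most $Cl\Lambda$, which bounds the smallest singular value.

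For part 2, use the network of Section C.1. At $w^*$, the function $D_wF\,\xi$ depends only on $x_1$, while $\nabla_sF=x_2\nabla\Psi$. The matrix in the theorem is therefore block diagonal. Lemmas 7 and 8 bound its two blocks from below. ∎

#### C.3.2 Proof of Theorem 2

Note that $d\le m^2l$. Apply Lemma 1 and Chebyshev's inequality, using the Frobenius norm for the Hessian. With probability at least $1-\varepsilon$,

$$\|\nabla\hat J_n(w^*)\|\le\frac{C\sqrt l\,\Lambda}{\sqrt{\varepsilon n}},\qquad\|\nabla^2(\hat J_n-J)(w^*)\|\le\frac{Cl^{3/2}\Lambda^2}{\sqrt{\varepsilon n}},$$

and $\|D^3\hat J_n\|\le Cl^{3/2}\Lambda^3$ within distance $1/l$ of $w^*$.

Let $H=\nabla^2J(w^*)$ and $\varrho=2C\sqrt l\,\Lambda/(\zeta\sqrt{\varepsilon n})$. Lemma 1 gives $\zeta\le Cl\Lambda^2$. The assumed sample size then implies $\varrho\le1/l$, and $\|\nabla^2\hat J_n-H\|\le\zeta/2$ on the ball of radius $\varrho$ about $w^*$.

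The map $w\mapsto w-H^{-1}\nabla\hat J_n(w)$ is a $\frac12$-contraction on this ball, and it moves the centre by at most $\varrho/2$. Let $w_n$ be its fixed point. Weyl's inequality gives the claims about the eigenvalues and the index. ∎

#### C.3.3 Proof of Theorem 3

**Step 1. Choose the target.** For $k=1,2,3$, take a bounded function $\chi_k$ with the parity of $k$ and with

$$\mathbb E[\chi_k(x_2)\,x_2^i]=1_{\{i=k\}},\qquad0\le i\le3 .$$

Suitable cubic polynomials times $1_{[-1,1]}$ have these properties. Fix $\rho_0>0$ with $\rho_0(\|\chi_2\|_\infty+\|\chi_3\|_\infty)\le1/8$, and apply Lemma 8. Put $F_*=F(w^*,\cdot)\in[\frac12,\frac34]$ and

$$\rho=\chi_2(x_2)\rho_2(x_1)-\rho_0\,\chi_3(x_2)\operatorname{sgn}(\partial_e^3\Psi),\qquad\bar y=F_*+\rho .$$

Up to a constant, $J=\frac12\mathbb E(F-F_*)^2-\mathbb E[\rho F]$.

**Step 2. Differentiate $J$.** At $w^*$, a derivative of $F$ with $i$ differentiations in $s$ is $x_2^i$ times a function of $x_1$. It follows that $\nabla J(w^*)=0$ and that the Hessian is block diagonal. Its $\xi$-block is the form $\|D_wF(w^*)\xi\|_{L^2}^2$, and its $s$-block is $H_s$. Lemmas 7 and 8 now prove part 1, for a constant $\zeta_0\le1$.

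Regard $e$ as a direction in $s$. Since $\mathbb Ex_2^3=0$,

$$\partial_e^3J(w^*)=\rho_0\,\mathbb E|\partial_e^3\Psi|\ge\Lambda^{3-O(\delta)}.$$

Now use coordinates centred at $w^*$ that are orthonormal for $\|\cdot\|_*$, with first basis vector $e/\Lambda$. By Lemmas 1, 7 and 8, the hypotheses on $J$ in Lemma 3 hold with

$$z=\zeta/\Lambda^2,\qquad\gamma=\Lambda^{-1-O(\delta)},\qquad\theta=\Lambda^{-O(\delta)},\qquad L=Cl^3 .$$

**Step 3. Control the sample.** The derivative of the loss in the first coordinate is

$$\Xi=(F_*-y)\,x_2\,\partial_e\Psi/\Lambda .$$

It has mean zero, and $|\Xi|\le C|x_2|$. We have $\mathbb E[(F_*-y)^2\mid x]\ge\rho^2$, and $\chi_2\chi_3$ is odd. Hence

$$\operatorname{Var}\Xi\ge\rho_0^2\,\mathbb E[\chi_3^2x_2^2]\;\mathbb E(\partial_e\Psi)^2/\Lambda^2\ge\Lambda^{-O(\delta)}.$$

Take $\delta$ small in terms of $\eta$, and let $n\ge\Lambda^\eta$. By the Berry–Esseen theorem, the sample mean of $\Xi$ exceeds $\frac1{10}\sqrt{\operatorname{Var}\Xi/n}$ with probability at least $0.45$.

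Enlarge the constant in $L$. By Lemma 1, Markov's inequality, and Chebyshev's inequality in Frobenius norm, with probability at least $0.95$ we have

$$\|D^k(\hat J_n-J)(w^*)\|_*\le L/\sqrt n\quad(k=1,2,3),\qquad\sup_\Omega\|D^4\hat J_n\|_*\le L .$$

**Step 4. Conclude.** Both events hold together with probability at least $2/5$. On them, apply Lemma 3 to $\tilde J=\hat J_n$ with $\epsilon=L/\sqrt n$, after decreasing $\theta$ by a factor $\Lambda^{O(\delta)}$. The condition $\epsilon\ge2z^2/\theta^2$ holds for $n\le\Lambda^{8-O(\delta)}/\zeta^4$.

The resulting ball has $\|\cdot\|_*$-radius $\Lambda^{-1-O(\delta)}$. It lies in $\Omega$ and contains the Euclidean ball of radius $\Lambda^{-2-O(\delta)}$. This proves part 2.

For part 3, Theorem 2 and Taylor expansion give $w_n-w^*=-\nabla^2J(w^*)^{-1}\nabla\hat J_n(w^*)+O_P(1/n)$. The central limit theorem then gives $\Sigma=\Lambda^2\operatorname{Var}(\Xi)/\zeta^2$. ∎

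#### C.3.4 Proof of Corollary 1

Let $n^*=\Lambda^{8-\eta}/\zeta^4$ and $\epsilon'=c/\sqrt{n^*}$. Take binary targets with conditional means

$$\bar y\qquad\text{and}\qquad\bar y-\epsilon'\chi_1(x_2)\operatorname{sgn}(\partial_e\Psi).$$

Call the second risk $\tilde J$. Up to a constant, $\tilde J-J=\epsilon'\,\mathbb E[\chi_1\operatorname{sgn}(\partial_e\Psi)F]$. At $w^*$, its derivatives of orders $1$ to $3$ have $\|\cdot\|_*$-norm at most $L\epsilon'$. Its derivative along $e/\Lambda$ is $\epsilon'\,\mathbb E|\partial_e\Psi|/\Lambda\ge\epsilon'\Lambda^{-O(\delta)}$. So Lemma 3 applies as above, with $\epsilon=L\epsilon'$.

Both conditional means are bounded away from $0$ and $1$. The Kullback–Leibler divergence for $n\le n^*$ samples is therefore at most $Cc^2$. For small $c$, Pinsker's inequality finishes the proof. ∎

### C.4 Proofs of Other Lemmas

#### C.4.1 Proof of Lemma 1

If $|\operatorname{Im}u|\le b\le1$, then $|\sigma(u)|\le1$ and $|\sigma'(u)|\le\frac14\sec^2(b/2)\le\frac14(1+b^2)$. Let a complex weight perturbation $\Delta$ change $u^{(j)}$ by a vector of norm $b_j$. Then $b_1\le\|x\|\|\Delta_1\|_F$. As long as $b_{j-1}\le1$,

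$$b_j\le\lambda(1+1/l)(1+b_{j-1}^2)\,b_{j-1}+\sqrt m\,\|\Delta_j\|_F .$$

The product $\prod_{i\ge0}(1+\lambda^{-2i})$ is finite. So induction gives $b_j\le\lambda^{j-l}$ whenever $(1+\|x\|)\sum_j\lambda^{l-j}\|\Delta_j\|_F\le c$.

Thus $F$ and $f$ are holomorphic and bounded for $\|\Delta\|_*\le c/(\sqrt l(1+\|x\|))$. Cauchy's estimates and polarization give the first bound. The same recursion applies to input perturbations of norm at most $c/\Lambda$, which gives the second. ∎

#### C.4.2 Proof of Lemma 2

Expand $G_0$ and $G_1$ as convergent power series in the variables $e^{-\nu_ix}$. Distinct monomials have distinct decay rates, and only finitely many rates lie below any bound. If some coefficient is nonzero, the slowest nonzero term $(c_0+c_1x)e^{-\varrho x}$ dominates the sum of all the others. This contradicts the identity. ∎

#### C.4.3 Proof of Lemma 3

Suppose $w=(t,\xi)$ is stationary and $\|w\|\le\varrho$. Taylor's formula gives

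$$0=\nabla\tilde J(0)+\nabla^2J(0)w+\tfrac12D^3J(0)[w,w]+E,\qquad\|E\|\le2\epsilon\varrho+L\varrho\|w\|^2/6 .$$

The $\xi$-component gives $\gamma\|\xi\|\le2\epsilon+Lt^2+L\varrho\|\xi\|$. Hence $\|\xi\|\le4L(\epsilon+t^2)/\gamma$. The $t$-component gives

$$0\ge\theta\epsilon-|zt|+\tfrac12\theta t^2-2L\varrho\|\xi\|-2L\varrho(\epsilon+t^2).$$

The last two terms together have size at most $10L^2\varrho(\epsilon+t^2)/\gamma=\theta(\epsilon+t^2)/10$. Therefore

$$0\ge\tfrac34\theta\epsilon+\tfrac14\theta t^2-|zt|\ge\tfrac34\theta\epsilon-z^2/\theta>0,$$

a contradiction. ∎

#### C.4.4 Proof of Lemma 9

**Step 1. One example suffices.** Put $Y_\alpha=\dot U+\varsigma\psi U'$, so that $X_\alpha=\sigma'(U)Y_\alpha$. For any pair, $o$ is a nonzero multiple of the rotation of $V(z)-V(z')$ by a right angle. Normalize $o$ to be this rotation, and write $\dot o$ as a multiple of $V(z)-V(z')$. The free variables $(\nu,W,z,z')$ then range over a connected open set.

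With $\mathcal D=(U')^{-1}\frac{d}{dz}$, the relation $Y_\alpha=Y_\alpha\circ\iota$ is equivalent to

$$(\mathcal D^nY_\alpha)(z)=(\mathcal D^nY_\alpha)(z')\qquad\text{for all }n\ge0 .$$

After clearing powers of $U'(z)U'(z')$, this is a linear system for $\alpha$ with coefficients analytic in the free variables. If one rigid pair exists, then some maximal minor is not identically zero. That minor is nonzero on a dense set, which proves the lemma.

**Step 2. Choose the example.** Take all $W_j=I$ and $\nu=(1,\sqrt2)$. The ratio

$$\frac{V_2(\infty)-V_2(z)}{V_1(\infty)-V_1(z)}$$

equals $1$ at $z=0$ and tends to $0$ at infinity. So its derivative is nonzero at some $z''>0$. Choose a nonzero $o\perp V(\infty)-V(z'')$. Then $o_1o_2\ne0$, $U(z'')=U(\infty)$ and $U'(z'')\ne0$.

For a sufficiently large $z$, we have $U'(z)\neq0$, and the local inverse of $U$ at $z''$ defines $\iota$ on all of $[z,\infty)$. Multiply $\nu$ by a large constant. This rescales the input, so that $z$ and the neighbourhood of $z''$ lie in $(0,1)$. We show that the pair $(z,\iota(z))$ is rigid.

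Suppose $Y_\alpha=Y_\alpha\circ\iota$ near $z$. The right side is $\varphi\circ U$, with $\varphi$ analytic near $U([z,\infty])$. The identity extends to $[z,1)$. Since $\psi U'$ has no analytic extension across $1$, we get $\varsigma=0$. The identity then extends to $[z,\infty)$.

As in the proof of Lemma 4, Lemma 2 gives $\dot\nu=0$. It also gives $d\dot U\wedge dU=0$, where $U$ and $\dot U$ are regarded as functions of the first hidden layer.

**Step 3. Remove the layers in turn.** Suppose $\dot W_i=0$ for $i<j$. Regard $U$ and $\dot U$ as functions of the output $u$ of layer $j-1$. The identity $d\dot U\wedge dU=0$ holds on an open set, and hence on $\mathbb R^2$. We have

$$U=o_1k(u_1)+o_2k(u_2),\qquad\dot U=u_1Z_1+u_2Z_2+Z_0,$$

where $k$ is an iterate of $\sigma$, and $Z_i$ for $i=1,2$ is the derivative of $U$ along the $i$-th column of $\dot W_j$.

The functions $U,Z_0,Z_1,Z_2$ and their derivatives are functions of $v=\sigma(u)$ that extend analytically to all $v\in\mathbb R^2$. In contrast, $u_i=\operatorname{logit}v_i$ is not meromorphic at $v_i=1$. So the coefficient of $u_i$ in the identity vanishes, that is, $dZ_i\wedge dU=0$. For a column $(c_1,c_2)$ of $\dot W_j$, this says

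$$c_1\,\frac{k''}{k'}(u_1)=c_2\,\frac{k''}{k'}(u_2).$$

The ratio $k''/k'$ is nonconstant, because $k$ is bounded and increasing. So $c_1=c_2=0$.

By induction, all $\dot W_j$ vanish. Finally $d(\dot o\cdot V)\wedge d(o\cdot V)=0$, so $\dot o$ is parallel to $o$. Since $\dot o\perp o$, we conclude that $\alpha=0$. ∎
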